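\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Convergence of the DC algorithm with consistent subgradients for subanalytic objectives, and a sharp smoothness threshold for boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known proofs of full convergence for the difference of convex functions algorithm (DCA) and its boosted versions restrict the DC decomposition, through a Lipschitz gradient or through tameness of the components. We ask what the objective alone guarantees when the components are arbitrary finite strongly convex functions. We prove that, if the objective is subanalytic and the subgradients are chosen consistently with its Clarke subdifferential, then every bounded DCA sequence has finite length and converges to a Clarke stationary point. The rate is polynomial, with an exponent independent of the decomposition. A consistent choice always exists, and every choice is consistent if one component is merely differentiable. The theorem also covers mirror descent with sufficient decrease and a DCA boosted in the dual variable. The usual boosting behaves differently. If one component has an $\alpha$-H\"older gradient and the objective has \L{}ojasiewicz exponent $\theta<2\alpha/(1+\alpha)$ at a cluster point, then the boosted DCA converges, and so does its non-monotone version with small relative tolerances. For every $\alpha\in(0,1)$ both can diverge at $\theta=2\alpha/(1+\alpha)$. In particular, boosting can destroy convergence on a convex quadratic objective in $\R^3$.
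\end{abstract}

\noindent\textbf{AMS subject classifications.} 90C26, 65K05, 49J52, 32B20.

\section{Introduction}

We consider the DC problem
\begin{equation}\label{P}
\min\ \phi(x):=g(x)-h(x),\qquad x\in\R^n,
\end{equation}
where $g,h:\R^n\to\R$ are strongly convex and possibly non-differentiable. The standard method for \eqref{P} is the DC algorithm (DCA) \cite{PL97}. The boosted DCA (BDCA) \cite{AFV,AV} adds a line search along the DCA step when $g$ is differentiable; see \cite{AKT} for a recent worst-case analysis. Ferreira, Santos and Souza \cite{FSS} extended boosting to non-differentiable $g$ by means of a non-monotone line search (nmBDCA).

Under mild conditions, the cluster points of these methods are critical. Results on convergence of the whole sequence are of two kinds. The first kind assumes the Kurdyka--\L{}ojasiewicz (K\L{}) property of $\phi$ and a locally Lipschitz gradient for one component \cite{LHP18,AV,FSS}. The Lipschitz hypothesis supplies the relative error condition of \cite{ABS}. It is also imposed on the kernel of Bregman gradient methods \cite{BSTV}, and on the pieces of a finite maximum $h$ in \cite{LHP26}. The second kind assumes the K\L{} property of a primal--dual potential that contains the conjugate of a component \cite{BB,LPT,BBES}. In practice this requires tame components.

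Both kinds restrict the decomposition. However, the decomposition is chosen by the user, and its influence on the methods is raised as an open issue in \cite[Section~6]{FSS}. The aim of this paper is to decide whether a tame objective is enough for convergence, whatever the decomposition. The answer has three parts.

\begin{enumerate}[label=(\roman*)]
\item Suppose that $\phi$ is subanalytic and that the subgradients $w^k\in\partial h(x^k)$ used by DCA are \emph{consistent}, meaning that $w^{k-1}-w^k$ is a Clarke subgradient of $\phi$ at $x^k$. Then every bounded sequence has finite length and converges to a Clarke stationary point. No smoothness or tameness of $g$ and $h$ is needed. Consistency can always be arranged, and it is automatic if $g$ or $h$ is differentiable (Theorem~\ref{main} and Corollary~\ref{cor}).
\item Without consistency, DCA can diverge on a convex quadratic objective in $\R^3$ (Theorem~\ref{div}).
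\item The boosted step need not preserve consistency. If one component has an $\alpha$-H\"older gradient near a cluster point, then BDCA, and nmBDCA with small relative tolerances, converge when the \L{}ojasiewicz exponent there is less than $2\alpha/(1+\alpha)$. For every $\alpha\in(0,1)$ they can diverge at equality (Theorems~\ref{holder} and~\ref{div}). Boosting in the dual variable keeps the guarantee in (i).
\end{enumerate}

Part (i) is the main result. The examples in (iii) have sufficient decrease, a H\"older relative error bound and a K\L{} objective, so these properties cannot prove it. Our proof does not use the K\L{} inequality. It uses the three-point identity of mirror descent \cite{CT}, which bounds the sum of the subgradients tested against a dilation $x\mapsto x-p$. At any single scale, the level sets of a subanalytic function move asymptotically by a translation and a dilation. We combine all scales by induction on the dimension of a singular set.

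Section~\ref{sec2} collects the tools and Section~\ref{sec3} states the algorithms. The main theorem is proved in Section~\ref{sec4}. Section~\ref{sec5} treats BDCA and nmBDCA, and Section~\ref{sec6} contains final remarks.

\section{Preliminaries}\label{sec2}

We write $|\cdot|$ for the Euclidean norm, $B(c,R)$ for a closed ball and $\partial_c$ for the Clarke subdifferential \cite{Cl}. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. For a convex function $f$ with conjugate $f^*$, put
\[
D_f(z,v):=f(z)+f^*(v)-\ip{z}{v}\ge0 .
\]
If $v\in\partial f(y)$, then $D_f(z,v)=f(z)-f(y)-\ip{v}{z-y}$. This is at least $\frac\sigma2|z-y|^2$ when $f$ is strongly convex with modulus $\sigma$.

\emph{Definable} means globally subanalytic. The restriction to a ball of a continuous subanalytic function, for example a real-analytic or continuous semialgebraic one, is definable. We use the following facts from \cite{DM}: closure under first-order formulas, definable choice, $C^2$ cell decomposition and the basic properties of dimension. A definable condition on $r>0$ that holds for arbitrarily small $r$ holds for all small $r$.

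A \emph{curve} is a definable map of a small parameter $r>0$, and we write $\dot x:=r\,x'(r)$. Curves have convergent Puiseux expansions. A positive curve therefore satisfies $R(r)\sim ar^s$ with $a>0$, and we put $\ord R:=s$. Termwise differentiation gives
\begin{equation}\label{euler}
x=O(R)\quad\Longrightarrow\quad \dot x=(\ord R)\,x+o(R)\qquad(r\downarrow0).
\end{equation}
In particular, $\dot x\to0$ for every bounded curve.

\begin{theorem}[\cite{BDLS}, {\cite[Theorem~5.8]{DDKL}}]\label{chain}
Let $\phi:\R^n\to\R$ be locally Lipschitz and subanalytic. For every absolutely continuous $x(\cdot)$ and almost every $t$, we have $(\phi\circ x)'(t)=\ip{\xi}{x'(t)}$ for all $\xi\in\partial_c\phi(x(t))$. Moreover, $\phi$ takes finitely many values on the Clarke stationary points in any ball.
\end{theorem}

\begin{theorem}[{\cite[Theorem~1.2]{FS}}]\label{FS}
Let $F$ assign a nonempty compact convex subset of $\R^n$ to each point of a pseudometric space. If $F$ has an $\ell$-Lipschitz selection on every subset with at most $2^n$ points, then it has a $C\ell$-Lipschitz selection on the whole space, where $C$ depends only on $n$.
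\end{theorem}

The next estimate is a standard consequence of the preparation theorem \cite{Pa,LR}.

\begin{lemma}\label{prep}
Let $f(r,u)$ be a definable real function, $u\in\R^d$. There are a constant $C$ and a closed nowhere dense definable set $\Sigma\subset\R\times\R^d$ outside which $f$ is $C^1$ and
\[
|\nabla_uf(r,u)|\le C|f(r,u)|/\dist(u,\Sigma_r).
\]
The fibres $\Sigma_r$ are nowhere dense for small $r$.
\end{lemma}

\begin{proof}
Fix $i$. The preparation theorem gives a finite definable partition on each piece of which $f=a\,|u_i-b|^q\,F(b_1,\dots,b_l)$. Here $b_j=a_j|u_i-b|^{q_j}$ is bounded, the definable functions $a,b,a_j$ do not depend on $u_i$, and $F$ is analytic and nonzero near the closure of the range of $(b_j)$. Hence $|\partial_if|\le C|f|/|u_i-b|$ in the interior of the piece. Let $\Sigma$ be the closure of the union, over all $i$, of the graphs $u_i=b$, the boundaries of the pieces and the set where $f$ is not $C^1$. A nowhere dense definable set has only finitely many fibres with interior.
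\end{proof}

\section{Boosting and consistent subgradients}\label{sec3}

Whenever a decomposition is involved, we assume:
\begin{enumerate}[label=\textbf{(H)}]
\item $g,h:\R^n\to\R$ are strongly convex with modulus $\sigma>0$.
\end{enumerate}
For $w\in\R^n$, let $y(w)$ be the unique minimizer of $g-\ip{w}{\cdot}$. It is characterized by $w\in\partial g(y(w))$. If $w\in\partial h(x)$ and $y=y(w)$, then
\begin{equation}\label{gap}
\phi(x)-\phi(y)=D_g(x,w)+D_h(y,w)\ge\sigma|y-x|^2 .
\end{equation}

\begin{algo}[nmBDCA \cite{FSS}]\label{A1}
Fix $x^0\in\R^n$, $\lambda_{-1}>0$, $\rho>0$ and $\zeta\in(0,1)$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $w^k\in\partial h(x^k)$. Put $y^k=y(w^k)$ and $d^k=y^k-x^k$. Stop if $d^k=0$.
\item Choose $\nu_k\ge0$. Let $\lambda_k$ be the first of $\lambda_{k-1},\zeta\lambda_{k-1},\dots$ with
\[
\phi(y^k+\lambda_kd^k)\le\phi(y^k)-\rho\lambda_k^2|d^k|^2+\nu_k ,
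\]
and put $x^{k+1}=y^k+\lambda_kd^k$.
\end{enumerate}
\end{algo}

The search terminates if $\nu_k>0$ or if $g$ is differentiable \cite{FSS}. The choice $\nu_k\equiv0$ gives BDCA. Replacing the second step by $x^{k+1}=y^k$ gives DCA.

The next method carries a subgradient of $g$ and extrapolates that subgradient instead of the point.

\begin{algo}[Consistent DCA with dual boosting]\label{A2}
Fix $x^0\in\R^n$, $v^0\in\partial g(x^0)$, $\bar\lambda\ge0$ and $\rho\in(0,1]$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $w^k\in\partial h(x^k)$ such that $v^k-w^k\in\partial_c\phi(x^k)$.
\item Choose $\lambda_k\in[0,\bar\lambda]$ such that $v^{k+1}:=w^k+\lambda_k(w^k-v^k)$ and $x^{k+1}:=y(v^{k+1})$ satisfy
\begin{equation}\label{dec}
\phi(x^{k+1})\le\phi(x^k)-\rho D_g(x^k,v^{k+1}).
\end{equation}
\end{enumerate}
\end{algo}

\begin{proposition}\label{well}
Both steps of Algorithm~\ref{A2} can always be performed. If $g$ or $h$ is differentiable at $x^k$, then every $w^k\in\partial h(x^k)$ is allowed in the first step.
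\end{proposition}

\begin{proof}
We have $v^k\in\partial g(x^k)\subset\partial_c\phi(x^k)+\partial h(x^k)$ by the sum rule. A convex function is strictly differentiable wherever it is differentiable, so in the second situation $\partial_c\phi(x^k)=\partial g(x^k)-\partial h(x^k)$. Finally, $\lambda_k=0$ satisfies \eqref{dec} by \eqref{gap}.
\end{proof}

\begin{remark}
With $\lambda_k\equiv0$ we have $v^k=w^{k-1}$, and Algorithm~\ref{A2} is DCA with consistent subgradients. This selection rule is the one used in Bregman iterations with nonsmooth kernels \cite{Ki,OBGXY}; see \cite{FFS,Niu} for the Bregman view of DCA. The method does not stop when $x^{k+1}=x^k$, because $v^k$ may still move. If $g$ is quadratic, dual and primal boosting produce the same trial points. In general each dual trial costs one subproblem. Where neither component is differentiable, the first step requires information about $\partial_c\phi$, and we make no claim about its cost.
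\end{remark}

\section{Convergence analysis: arbitrary components}\label{sec4}

The main theorem does not involve $h$. It is a statement about mirror descent with kernel $g$.

\begin{theorem}\label{main}
Let $\phi:\R^n\to\R$ be locally Lipschitz and subanalytic, and let $g:\R^n\to\R$ be strongly convex. Let $(x^k)$ lie in a closed ball $\B$. Suppose that there are $T\ge1$ and $\rho>0$ such that, for all $k$, inequality \eqref{dec} holds and
\[
v^k\in\partial g(x^k),\qquad v^{k+1}=v^k-t_k\xi^k,\qquad \xi^k\in\partial_c\phi(x^k),\qquad 1\le t_k\le T .
\]
Then $\sum_k|x^{k+1}-x^k|<\infty$, and the limit $x^*$ satisfies $0\in\partial_c\phi(x^*)$. Moreover,
\[
\phi(x^k)-\phi(x^*)=O(k^{-1-\delta}),\qquad |x^k-x^*|=O(k^{-\delta/2}),
\]
where $\delta>0$ depends only on $\phi$ and $\B$.
\end{theorem}

\begin{corollary}\label{cor}
Assume \textup{(H)} and let $\phi$ be subanalytic. The conclusions of Theorem~\ref{main} hold for every bounded sequence generated by Algorithm~\ref{A2}. If $g$ or $h$ is differentiable, they hold for every bounded infinite sequence generated by DCA.
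\end{corollary}

\begin{proof}
Take $\xi^k=v^k-w^k$ and $t_k=1+\lambda_k$. For DCA, take $v^k=w^{k-1}$ and use Proposition~\ref{well}.
\end{proof}

\subsection{Reduction to a counting estimate}

Fix $\phi$ and $\B$ as in Theorem~\ref{main}. For $0<r<1/3$, put
\[
S_r:=\{(x,\xi):\ x\in\B,\ r\le\phi(x)\le2r,\ \xi\in\partial_c\phi(x)\}.
\]
This family is definable and uniformly bounded.

\begin{definition}
Let $L\ge1$. An \emph{$(r,L)$-path} consists of a $1$-Lipschitz map $\gamma:\R\to\B$, finitely many times $\tau_k$ with $\tau_{k+1}-\tau_k\ge r$, and vectors $\eta_k=t_k\xi_k$. Here $x_k:=\gamma(\tau_k)$, $(x_k,\xi_k)\in S_r$ and $1\le t_k\le L$. For every interval $J=(a,b]$ we require
\begin{equation}\label{path}
\Big|\sum_J\eta_k\Big|\le L,\qquad \sum_J\ip{\eta_k}{x_k-\gamma(a)}\le\frac r4\,\#J .
\end{equation}
The sums run over the indices with $\tau_k\in J$, and $\#J$ is their number. We write $|J|=b-a$, so that $r\,\#J\le|J|+r$.
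\end{definition}

\begin{proposition}\label{count}
There is $\beta\in(0,1)$, depending only on $\phi$ and $\B$, with the following property. For each $L$ there is $C$ such that, for all small $r$, every $(r,L)$-path and every interval $J$ satisfy
\[
r\,\#J\le Cr^\beta(1+|J|).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main} from Proposition~\ref{count}]
Subtract a constant so that $\phi(x^k)\downarrow0$. Put $e_k=D_g(x^k,v^{k+1})\gtrsim|x^{k+1}-x^k|^2$ and $\eta_k=v^k-v^{k+1}$. If $\phi(x^k)=0$, the sequence is constant from $k$ on. For small $r=2^{-i}$, let $I$ be the finite set of consecutive indices with $r<\phi(x^k)\le2r$, and let $N$ be its cardinality. By \eqref{dec} and the Cauchy--Schwarz inequality,
\[
\sum_Ie_k\le\frac{2r}\rho,\qquad \ell:=\sum_I|x^{k+1}-x^k|\lesssim\sqrt{rN}.
\]
Delete from $I$ the at most $16/\rho$ indices with $e_k>r/8$. This leaves at most $1+16/\rho$ runs of consecutive indices. On one run, put $\tau_{k+1}-\tau_k=r+|x^{k+1}-x^k|$. Let $\gamma$ interpolate the points $x^k$ linearly and be constant before the first time and after the last.

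We claim that this is an $(r,L)$-path with $L$ independent of $r$. The first condition in \eqref{path} holds because $(v^k)$ is bounded. For the second, we use the three-point identity
\[
\ip{\eta_k}{x^k-z}=D_g(z,v^k)-D_g(z,v^{k+1})+e_k .
\]
If $j$ is the first index in $J$, then $z=\gamma(a)$ equals $x^j$, or it lies on $[x^{j-1},x^j]$ with $j-1$ in the run. Convexity of $D_g(\cdot,v^j)$ gives $D_g(z,v^j)\le r/8$. The sum over $J$ is thus at most $(1+\#J)r/8\le r\,\#J/4$, which proves the claim.

Proposition~\ref{count} now gives $rN\lesssim r+r^\beta(1+\sqrt{rN}+rN)$. For small $r$ it follows that
\[
N\lesssim r^{\beta-1},\qquad \ell\lesssim r^{\beta/2}.
\]
Summing over dyadic $r$ gives finite length and both rates, with $\delta=\beta/(1-\beta)$.

The sums $\sum_{k\le l}t_k\xi^k$ are bounded, so the corresponding weighted averages of the $\xi^k$ tend to $0$. Since $\partial_c\phi$ is upper semicontinuous with compact convex values, $0\in\partial_c\phi(x^*)$. By Theorem~\ref{chain}, the constant subtracted at the start has only finitely many possible values. Hence $\delta$ can be chosen to depend only on $\phi$ and $\B$.
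\end{proof}

The rest of this section proves Proposition~\ref{count}. We may assume that $S_r\neq\emptyset$ for small $r$. Constants in estimates along paths may depend on $L$, but none of the definable sets constructed below does.

\subsection{Fields and sheets}

A \emph{field of weight} $s\in[0,1]$ is a map $A(x)=W+s(x-p)$ with $W,p\in\R^n$. Its \emph{defect} on an interval $J=(a,b]$ of a path is
\[
\Delta_J(A):=\sum_J\Big(\frac{(1+s)r}4-\ip{\eta_k}{A(x_k)}\Big).
\]
The defect is additive in $J$. We have to bound $\Delta_J(0)=r\,\#J/4$.

By \eqref{path}, lowering the weight costs little. If $0\le s\le\mu\le1$, then
\begin{equation}\label{weight}
\Delta_J\big(W+s(\cdot-p)\big)\le\Delta_J\big(W+\mu(\cdot-p)\big)+L|\gamma(a)-p| .
\end{equation}
Summation by parts shows that, for any vectors $U_k$,
\begin{equation}\label{abel}
\Big|\sum_J\ip{\eta_k}{U_k}\Big|\le L\Big(|U_j|+\sum|U_{k+1}-U_k|\Big),
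\end{equation}
where $j$ is the first index in $J$ and the last sum runs over consecutive indices in $J$.

We next measure the cost of adding a constant vector to a field. Let $p,U\in\R^n$ and let $(x_i,\xi_i)_{1\le i\le2^n}$ be a tuple in $S_r$. Put $x_0=p$ and $U_0=U$. Consider the infimum of those $\ell$ for which there exist $U_1,\dots,U_{2^n}$ with
\begin{equation}\label{semi}
|\ip{\xi_i}{U_i}|\le\ell r\quad(i\ge1),\qquad |U_i-U_j|\le\ell|x_i-x_j|\quad(i,j\ge0).
\end{equation}
Let $\|U\|_{r,p}$ be the supremum of this infimum over all tuples. It is finite, since we may take $U_i=U$. It is a seminorm in $U$ and is definable in $(r,p,U)$.

\begin{lemma}\label{slack}
For every $(r,L)$-path and every $J=(a,b]$,
\[
\Big|\sum_J\ip{\eta_k}{U}\Big|\lesssim\|U\|_{r,p}\,\big(|J|+r+|\gamma(a)-p|\big).
\]
\end{lemma}

\begin{proof}
Let $\ell>\|U\|_{r,p}$. Assign the set $\{U\}$ to $p$. To each index $k$ in $J$, placed at $x_k$, assign
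\[
\{U':\ |\ip{\xi_k}{U'}|\le\ell r,\ |U'-U|\le\ell|x_k-p|\}.
\]
Theorem~\ref{FS} gives a $C\ell$-Lipschitz selection $(U_k)$. We have $|\sum_J\ip{\eta_k}{U_k}|\le L\ell(|J|+r)$. Apply \eqref{abel} to $U-U_k$.
\end{proof}

A \emph{$d$-sheet} is a family which, after a permutation of coordinates, has the form
\[
M_r=\{p(r,u)=(u,\psi(r,u)):\ u\in\Omega_r\}.
\]
Here $\Omega\subset\R\times\R^d$ is open and definable, $\psi$ is definable and $C^2$, and $D_u\psi$ is bounded. The cases $d=0$ and $d=n$ are allowed. All statements about families concern small $r$.

\begin{lemma}\label{cover}
A definable family $Y$ with $\dim Y_r\le d$ is covered by finitely many $d$-sheets and a definable family with fibres of dimension less than $d$.
\end{lemma}

\begin{proof}
Outside a family of smaller dimension, $Y_r$ is a $d$-dimensional $C^1$ manifold. Choosing a largest minor shows that each tangent space is the graph, over some coordinate $d$-plane, of a matrix with entries in $[-1,1]$. Partition $Y$ according to this plane. Take a $C^2$ cell decomposition of each part, with $r$ and the coordinates of the plane listed first. The cells with $d$-dimensional fibres for small $r$ are sheets.
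\end{proof}

The next lemma says that vectors tangent to a sheet are cheap. It is a weak form of the extension property of Lipschitz stratifications \cite{Pa}, and we prove it directly.

\begin{lemma}\label{sheet}
Every $d$-sheet is contained in $M\cup Z$, where $M$ is a $d$-sheet and $Z$ is a definable family with $\dim Z_r<d$ and $\overline{M_r}\setminus M_r\subset Z_r$, such that the following holds. With $\varrho(u):=\dist(u,\R^d\setminus\Omega_r)$, every $p=p(r,u)\in M_r$ satisfies
\[
\dist(p,Z_r)\lesssim\varrho(u),\qquad |D_u^2\psi|\lesssim\frac1{\varrho(u)},\qquad \|\partial_lp\|_{r,p}\lesssim\frac1{\varrho(u)}\quad(1\le l\le d).
\]
\end{lemma}

\begin{proof}
There is nothing to prove if $d=0$. For each $l$, choose definably in $(r,u)$ a tuple $(x_i,\xi_i)$ whose infimum in \eqref{semi}, for $U=\partial_lp$, is at least $\frac12\|\partial_lp\|_{r,p}$. Apply Lemma~\ref{prep} to the entries of $D_u\psi$, to the coordinates of all $x_i-x_j$ with $i,j\ge0$, and to all $\phi(x_i)$. Remove the resulting sets from $\Omega$. By Theorem~\ref{chain}, the definable set where $\ip{\xi_i}{\partial_lx_i}\ne\partial_l(\phi(x_i))$ has measure zero. Remove its closure too.

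Let $M$ be the remaining sheet. Let $Z_r$ be the closure of the original fibre minus $M_r$, so that $\dim Z_r<d$. The bound on $D_u^2\psi$ follows from Lemma~\ref{prep}. By the same lemma and $\phi(x_i)\le2r$, the vectors $U_i=\partial_lx_i$ satisfy \eqref{semi} with $\ell\lesssim1/\varrho(u)$. This gives the third bound. Finally, the segment from $u$ to a nearest point outside $\Omega_r$ lifts to an arc of length $\lesssim\varrho(u)$ that converges to a point of $Z_r$.
\end{proof}

\subsection{Certificates}

The statement that a field has small defect on all paths is not a first-order condition. We construct first-order conditions that imply it. Definability will then turn a qualitative estimate into a power of $r$.

Let $c$ and $R$ be curves with $r\le R\le1$. A curve of fields $A$ \emph{matches} $(c,R)$ if it has weight $\ord R$ and $A(c)=\dot c+o(R)$. By \eqref{euler}, it then satisfies
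\begin{equation}\label{match}
A(x)=\dot x+o(R)\qquad\text{for every curve }x=c+O(R).
\end{equation}
Thus $A$ also matches $(x,R')$ whenever $x=c+O(R)$ and $R'\asymp R$.

\begin{definition}
Let $Y$ be a definable family of subsets of $\R^n$. A \emph{certificate outside $Y$} consists of numbers $K_0\ge2$ and $m\ge0$, and a definable set $\G$ of tuples $(\varepsilon,r,c,R,A)$, where $c\in\B$, $r\le R\le1$ and $A$ is a field. Two properties are required.
\begin{enumerate}[label=\textbf{(C\arabic*)}]
\item If $(\varepsilon,r,c,R,A)\in\G$ and $1/\varepsilon$ is an integer at least $K_0$, then
\[
\Delta_J(A)\le C\varepsilon|\log r|^mR
\]
for every $(r,L)$-path and every $J=(a,b]$ with $\gamma(a)=c$ and $|J|\le R$. The constant $C$ depends only on the certificate and on $L$.
\item Fix $\varepsilon\in(0,1/K_0]$. Let $c\in\B$ and $R\in[r,1]$ be curves with $R=O(r)$ or $\dist(c,Y_r)\ge K_0R$. If $A$ matches $(c,R)$, then $(\varepsilon,r,c,R,A)\in\G$ for all small $r$.
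\end{enumerate}
When $\varepsilon$ and $r$ are understood and the tuple lies in $\G$, we say that $A$ is \emph{certified at} $(c,R)$.
\end{definition}

Put $\omega:=\varepsilon|\log r|^m$, with $\varepsilon$ as in (C1). If $A$ is certified at $(\gamma(\tau),R)$ for every $\tau\in[a,b]$, then cutting $J=(a,b]$ into pieces of length at most $R$ gives
\begin{equation}\label{cut}
\Delta_J(A)\lesssim\omega\,(|J|+R).
\end{equation}

\begin{lemma}\label{base}
There is a certificate outside $\R^n$.
\end{lemma}

\begin{proof}
Let $\G$ consist of the tuples for which $\ip{\xi}{A(x)}\ge r/2$ whenever $(x,\xi)\in S_r$ and $|x-c|\le R$. Then $\Delta_J(A)\le0$ in (C1).

In (C2) only the case $R=O(r)$ occurs. If the conclusion fails, definable choice gives a curve $(x,\xi)\in S_r$ with $|x-c|\le R$ and $\ip{\xi}{A(x)}<r/2$. However, \eqref{match}, Theorem~\ref{chain} and \eqref{euler} give
\[
\ip{\xi}{A(x)}=\ip{\xi}{\dot x}+o(r)=r\frac{d}{dr}\phi(x)+o(r)=\phi(x)+o(r)\ge r+o(r).
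\qedhere
\]
\end{proof}

\begin{lemma}[Removal of a sheet]\label{remove}
Suppose that there is a certificate outside $Y$, and that $Y$ is covered by a definable family $Y'$ and one $d$-sheet. Then there is a certificate outside $Y'\cup Z$ for some definable family $Z$ with $\dim Z_r<d$.
\end{lemma}

\begin{proof}
Let $(\G,K_0,m)$ be the given certificate. In this proof, ``certified'' always refers to $\G$. Take $M$ and $Z$ from Lemma~\ref{sheet}, so that $Y\subset Y'\cup Z\cup M$. Put
\[
z(x):=\dist(x,M_r),\qquad M^c:=M_r\cap B(c,2R),\qquad K:=1/\varepsilon .
\]
Choose $K_1\ge\max\{K_0,6\}$ so large that $\dist(c,Z_r)\ge K_1R$ implies $\varrho(u)\ge5R$ for all $p(r,u)\in M^c$.

\medskip\noindent\emph{Step 1: definition of the new certificate.}
Let $A$ have weight $s$. Its first $d$ coordinates depend only on $u$; denote them by $A_1(u)$. For $p=p(r,u)\in M_r$, put
\[
V(p):=\big(A_1(u),\ r\partial_r\psi+D_u\psi\,A_1(u)\big),\qquad E(p):=V(p)-A(p).
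\]
Let $\G'$ be the union of $\G$ and the set of tuples with $R\ge K^3r$ and $\dist(c,Z_r)\ge K_1R$ that satisfy the following conditions.
\begin{enumerate}[label=(\alph*)]
\item On $M^c$, the map $E$ is $\varepsilon$-Lipschitz and $|E|\le\varepsilon^2R$.
\item $A$ is certified at $(x,R/K^3)$ for all $x\in\B\cap B(c,R)$ with $z(x)\ge R/K^2$.
\item For all $p\in M^c$ and $t\in[r,R]$ there are $\mu\in[s,1]$ and $U$ with $\|U\|_{r,p}\le\varepsilon$ such that the field $A'=V(p)+U+\mu(\cdot-p)$ has the following property at every $x\in\B\cap B(p,2t)$. If $t<K^3r$, it is certified at $(x,t)$. If $t\ge K^3r$ and $z(x)\ge t/K^2$, it is certified at $(x,t/K^3)$.
\end{enumerate}
The set $\G'$ is definable. We show that $(\G',K_1,m+1)$ is a certificate outside $Y'\cup Z$.

\medskip\noindent\emph{Step 2: property \textup{(C2)}.}
If $R=O(r)$, the tuple already lies in $\G$. Suppose therefore that $R/r\to\infty$, that $\dist(c,Y'_r\cup Z_r)\ge K_1R$ and that $A$ matches $(c,R)$. If one of (a)--(c) fails for arbitrarily small $r$, it fails along curves. It therefore suffices to check each condition along curves.

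For a curve $p=p(r,u(r))\in M^c$, put $U:=\dot p-V(p)$. Then
\[
U=\sum_l\big(\dot u-A_1(u)\big)_l\,\partial_lp,\qquad \dot u-A_1(u)=o(R),
\]
by \eqref{match}. Hence $|U|=o(R)$, and $\|U\|_{r,p}=o(1)$ by Lemma~\ref{sheet}.

For (a), we have $E(p)=\dot p-A(p)-U=o(R)$. The segment joining the $u$-coordinates of two points of $M^c$ lies in $\{\varrho\ge R\}$. The first $d$ coordinates of $E$ vanish. In the $u$-derivative of the others, two terms $sD_u\psi$ cancel. Along any curve $u(r)$ on such a segment, this derivative equals
\[
r\partial_rD_u\psi+D_u^2\psi\,A_1(u)=r\frac d{dr}\big[D_u\psi(r,u(r))\big]-D_u^2\psi\,\big(\dot u-A_1(u)\big).
\]
The first term on the right tends to $0$ because $D_u\psi$ is bounded. The second is $O(1/R)\,o(R)$. The mean value inequality gives (a).

For (c), let $p\in M^c$ and $t\in[r,R]$ be curves. Take $U$ as above and $\mu=\ord t\in[s,1]$. Then $A'=\dot p+\mu(\cdot-p)$ matches $(x,t)$ for every curve $x\in\B\cap B(p,2t)$. If $t<K^3r$, then $t=O(r)$ and (C2) for $\G$ applies. If $t\ge K^3r$ and $z(x)\ge t/K^2$, then $\dist(x,Y'_r\cup Z_r)\ge(K_1-4)R\ge t$. Hence
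\[
\dist(x,Y_r)\ge t/K^2\ge K_0\,t/K^3,
\]
and (C2) for $\G$ applies at $(x,t/K^3)$. This proves (c). The same argument, with $A$ and $R$ in place of $A'$ and $t$, proves (b).

\medskip\noindent\emph{Step 3: property \textup{(C1)}.}
Take a tuple of $\G'\setminus\G$ with $K\ge K_1$ an integer. Take a path and an interval $J_0$ that starts at $c$ and has length at most $R$. The implied constants below do not depend on $K$. If $x\in B(c,R)$ and $z(x)\le R$, then $x$ has a nearest point in $M_r$, because $Z_r$ is far from $c$. This point lies in $M^c$. By Kirszbraun's theorem, extend $E$ from $M^c$ to an $\varepsilon$-Lipschitz map on $\R^n$. Define the additive quantity
\[
\widetilde\Delta_J:=\Delta_J(A)-\sum_J\ip{\eta_k}{E(x_k)} .
\]

We use the following \emph{splitting at scale $t$} of an interval $J=(a,b]\subset J_0$ with $|J|\le t$. Call a time $\tau$ low if $z(\gamma(\tau))\le t/K^2$. Divide $[a,b]$ into $K$ equal closed intervals. In each one that contains a low time, let $a_i$ and $b_i$ be the first and last low times, and call $(a_i,b_i]$ a \emph{child}. There are at most $K$ children. Each has length at most $t/K$ and starts at a low time. The rest of $J$ is a union of at most $K+1$ nonempty intervals, called \emph{blocks}, with no low time in their interiors. Each block starts at $a$ or at a low time, and $z\circ\gamma\ge t/K^2$ on its closure.

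For $r\le t\le R$, let $\Phi(t)$ be the supremum of $0$ and of all $\widetilde\Delta_J$ with
\[
J=(a,b]\subset J_0,\qquad |J|\le t,\qquad z(\gamma(a))\le t/K .
\]
Suppose that $t\ge K^3r$, and split such an interval at scale $t$. Let $J'$ be a block. Let $p$ be a nearest point of $M_r$ to its starting point, and let $z_0\le t/K$ be their distance. On the block, $\gamma$ stays in $B(p,2t)$. Take $\mu$, $U$ and $A'$ from (c). We pass from $A'$ to $A+E$ in three moves:
\begin{itemize}
\item remove $U$, using Lemma~\ref{slack};
\item lower the weight from $\mu$ to $s$, using \eqref{weight}, which gives the field $A+E(p)$;
\item replace $E(p)$ by $E(x_k)$, using \eqref{abel}.
\end{itemize}
Together with \eqref{cut} for $A'$, this gives
\[
\widetilde\Delta_{J'}\lesssim\omega\,(|J'|+t/K^3)+\varepsilon\,(|J'|+r+z_0)+z_0 .
\]
All blocks except possibly the first have $z_0\le t/K^2$. Since $1/K=\varepsilon\le\omega$ and $r\le t/K^3$, the blocks contribute $\lesssim\omega t$ in total. Each child is admissible in the definition of $\Phi(t/K)$. Therefore
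\[
\Phi(t)\le K\,\Phi(t/K)+C\omega t\qquad(K^3r\le t\le R).
\]
If $r\le t<K^3r$, then $A'$ is certified at $(\gamma(a),t)$. The same three moves, applied to the whole of $J$, give $\Phi(t)\lesssim\omega t$. The recursion for $\Phi(t)/t$ has $O(|\log r|)$ levels, so
\[
K\,\Phi(R/K)\lesssim\omega|\log r|\,R .
\]

Finally, split $J_0$ at scale $R$. By (b) and \eqref{cut}, the blocks contribute $\lesssim\omega R$ to $\Delta_{J_0}(A)$. At the start of a child $J$ we have $|E|\le2\varepsilon^2R$ by (a). Thus \eqref{abel} gives
\[
\Delta_J(A)\le\Phi(R/K)+L\,(2\varepsilon^2R+\varepsilon|J|).
\]
Summing over at most $K$ children yields $\Delta_{J_0}(A)\lesssim\varepsilon|\log r|^{m+1}R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{count}]
Start from Lemma~\ref{base}. Given a certificate outside a family with fibres of dimension at most $d$, cover the family as in Lemma~\ref{cover}. Remove the sheets one at a time by Lemma~\ref{remove}. This gives a certificate outside a family of smaller dimension. After $n+1$ rounds we have a certificate outside the empty family.

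The zero field matches $(c,1)$ for every curve $c\in\B$. By (C2) and definable choice, for each small $\varepsilon$ there is $r(\varepsilon)>0$ such that the zero field is certified at $(c,1)$ for all $c\in\B$ and all $r\le r(\varepsilon)$. We can choose $r(\varepsilon)$ definably. Hence there is an integer $q\ge1$ with $r(\varepsilon)\ge\varepsilon^q$ for small $\varepsilon$. Given a small $r$, take $1/\varepsilon=\lfloor r^{-1/q}\rfloor$. Then \eqref{cut} gives
\[
\tfrac14r\,\#J=\Delta_J(0)\lesssim r^{1/q}|\log r|^m(1+|J|).
\]
The assertion follows with $\beta=1/(2q)$.
\end{proof}

\section{Convergence analysis: primal boosting}\label{sec5}

In Algorithm~\ref{A1}, the change of the subgradient of $h$ between $y^k$ and $x^{k+1}$ is not tied to $\partial_c\phi$, so Theorem~\ref{main} does not apply. We show that convergence then depends on the smoothness of the decomposition. We say that $\phi$ has \emph{\L{}ojasiewicz exponent} $\theta\in[0,1)$ at $x^*$ if
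\[
\dist(0,\partial_c\phi(x))\gtrsim(\phi(x)-\phi(x^*))^\theta
\]
for all $x$ near $x^*$ with $\phi(x)>\phi(x^*)$.

\subsection{Full convergence below the threshold}

The proof of the next result follows the pattern of \cite{ABS}. Its tolerance condition holds for BDCA and under strategy (S3) of \cite{FSS}, which requires $\nu_k=o(|d^k|^2)$.

\begin{theorem}\label{holder}
Assume \textup{(H)}. Let $(x^k)$ be an infinite sequence generated by Algorithm~\ref{A1} with $\nu_k\le\frac\sigma2|d^k|^2$ for large $k$, and let $x^*$ be a cluster point. Suppose that $g$ or $h$ has an $\alpha$-H\"older gradient near $x^*$, with $0<\alpha\le1$, and that $\phi$ has \L{}ojasiewicz exponent $\theta<2\alpha/(1+\alpha)$ at $x^*$. Then $(x^k)$ has finite length and converges to $x^*$.
\end{theorem}

\begin{proof}
Put $r_k=\phi(x^k)-\phi(x^*)$ and $a_k=\phi(x^k)-\phi(y^k)$. By \eqref{gap}, for large $k$,
\[
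r_k-r_{k+1}\ge a_k/2\ge\sigma|d^k|^2/2 .
\]
Thus $r_k$ is eventually positive and decreases to $0$, and $d^k\to0$.

Let $f$ be the component with H\"older gradient, and let $H$ be its H\"older constant. For $x,y$ near $x^*$, the function $f-\ip{\nabla f(y)}{\cdot}$ is minimal at $y$. Put $G=|\nabla f(x)-\nabla f(y)|$. A steepest descent step of length $(G/2H)^{1/\alpha}$ from $x$ shows that
\[
D_f(x,\nabla f(y))\gtrsim G^{1+1/\alpha}.
\]
Hence $a_k\gtrsim|\nabla f(x^k)-\nabla f(y^k)|^{1+1/\alpha}$ by \eqref{gap}, when $k$ is large and $x^k$ is near $x^*$.

The vector $\nabla f(x^k)-\nabla f(y^k)$ lies in $\partial_c\phi(x^k)$ if $f=g$, and in $\partial_c\phi(y^k)$ if $f=h$. In the second case, either $\phi(y^k)-\phi(x^*)\ge r_k/2$ or $a_k\ge r_k/2$. In all cases $r_k-r_{k+1}\gtrsim r_k^q$, where $q=\max\{1,\theta(1+1/\alpha)\}<2$. Since $\lambda_k\le\lambda_{-1}$,
\[
|x^{k+1}-x^k|\lesssim(r_k-r_{k+1})^{1/2}\lesssim(r_k-r_{k+1})\,r_k^{-q/2}\lesssim r_k^{1-q/2}-r_{k+1}^{1-q/2}.
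\]
Start at a large index for which $x^k$ is very close to $x^*$. By induction and telescoping, the sequence stays in the neighbourhood where this estimate holds, and its length is finite.
\end{proof}

\subsection{Divergence at the threshold}

We prescribe a spiral and then interpolate a convex function. Counterexamples by convex interpolation were developed in \cite{BP}, and the H\"older interpolation condition used below is that of \cite{AM}.

\begin{theorem}\label{div}
Let $p>1$, $\alpha=(p-1)/(p+1)$ and $\theta=1-1/p$, so that $\theta=2\alpha/(1+\alpha)$. In each case below there are $\kappa>0$ and a decomposition, satisfying \textup{(H)}, of the function $\phi(x)=\kappa|x_3|^p$ on $\R^3$, which has \L{}ojasiewicz exponent $\theta$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Some bounded DCA sequence has a circle as its set of cluster points.
\item Given $\lambda_{-1},\rho>0$, both components have locally $\alpha$-H\"older gradients, and there is a starting point with the following property. For every choice of $\nu_k\ge0$, Algorithm~\ref{A1} generates a bounded sequence that has a circle as its set of cluster points.
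\end{enumerate}
\end{theorem}

\begin{proof}
Put $\lambda=0$ in case (i) and $\lambda=\lambda_{-1}$ in case (ii). For $k\ge k_0$, with $k_0$ large, define
\[
x^k=\big((1+k^{-1/2})\cos\log k,\ (1+k^{-1/2})\sin\log k,\ k^{-1/p}\big),\qquad
y^k=x^k+\frac{x^{k+1}-x^k}{1+\lambda}.
\]
The cluster points of $(x^k)$ form the horizontal unit circle. Call $x^k$ and $y^k$ the nodes of index $k$. Let $n_k$ be the gradient of $|x_3|^p$ at $y^k$. It is vertical, and
\begin{equation}\label{nk}
|n_k|\asymp k^{-\theta},\qquad \ip{n_k}{x^k-y^k}\asymp k^{-2}\asymp|x^k-y^k|^2 .
\end{equation}

\emph{Geometry of the nodes.} Let $P\ne Q$ be nodes of indices $k$ and $j$. If $|j-k|$ is bounded, then $k(Q-x^k)=te+o(1)$ as $k\to\infty$. Here $e$ is a unit vector depending only on $k$, and $t\in\{j-k,\ j-k+1/(1+\lambda)\}$. For larger $|j-k|$ we compare polar angles when $k/2\le j\le2k$, and horizontal radii otherwise. This gives
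\begin{equation}\label{sep}
|Q-P|\gtrsim
\begin{cases}
(|j-k|+1)/k,& k/2\le j\le2k,\\
\min\{j,k\}^{-1/2},&\text{otherwise.}
\end{cases}
\end{equation}
In these two cases, $|\ip{n_k}{Q-P}|$ is $\lesssim(|j-k|+1)/k^2$ and $\lesssim1/\min\{j,k\}$, respectively. This proves the first of the inequalities
\begin{equation}\label{angle}
|\ip{n_k}{Q-P}|\lesssim|Q-P|^2,\qquad \ip{Q-x^k}{Q-y^k}\gtrsim|Q-P|^2\quad\text{if }Q\notin\{x^k,y^k\}.
\end{equation}
The second is clear if $|Q-x^k|\ge2|y^k-x^k|$. Otherwise $|j-k|$ is bounded by \eqref{sep}. The inequality then follows from the expansion above, because $t$ ranges over a finite set disjoint from $[0,1/(1+\lambda)]$.

\emph{Interpolation data.} Assign to each node $P$ the value $|P|^2$ and the slope $u_P$, where
\[
u_{x^k}=x^k+y^k+\tfrac\kappa2n_k,\qquad u_{y^k}=x^k+y^k-\tfrac\kappa2n_k .
\]
When $\lambda=0$, the point $y^k=x^{k+1}$ receives two slopes. For $P=x^k$ (upper sign) and $P=y^k$ (lower sign),
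\[
|Q|^2-|P|^2-\ip{u_P}{Q-P}=\ip{Q-x^k}{Q-y^k}\mp\tfrac\kappa2\ip{n_k}{Q-P}.
\]
Fix $\kappa$ small. By \eqref{nk} and \eqref{angle}, there is $c>0$ such that this expression is at least $2c|Q-P|^2$ for all nodes.

In case (i), put
\[
h(x)=\sup_P\big\{|P|^2+\ip{u_P}{x-P}+c|x-P|^2\big\}.
\]
This function is finite and strongly convex, and $u_P\in\partial h(P)$.

In case (ii), put $f_P=(1-c)|P|^2$, $\tilde u_P=u_P-2cP$ and $q=2/\theta=1+1/\alpha>2$. By \eqref{sep},
\[
|\tilde u_Q-\tilde u_P|\lesssim|Q-P|+\min\{j,k\}^{-\theta}\lesssim|Q-P|^\theta .
\]
Hence, for some $c'>0$,
\[
f_P-f_Q-\ip{\tilde u_Q}{P-Q}\ge c|Q-P|^2\ge c'|\tilde u_Q-\tilde u_P|^q .
\]
Consider the finite convex function
\[
F(w)=\sup_P\big\{\ip Pw-f_P+c'|w-\tilde u_P|^q\big\}.
\]
At $w=\tilde u_Q$ the supremum is attained by $P=Q$, so $Q\in\partial F(\tilde u_Q)$. The function $F$ inherits the modulus of uniform convexity of $c'|\cdot|^q$. Thus $\ip{x-x'}{w-w'}\gtrsim|w-w'|^q$ for $x\in\partial F(w)$ and $x'\in\partial F(w')$. It follows that $F^*$ is finite and has an $\alpha$-H\"older gradient. Put $h=F^*+c|\cdot|^2$, so that $\nabla h(P)=u_P$.

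\emph{The iteration.} In both cases let $g=\phi+h$. It is strongly convex, and in case (ii) its gradient is locally $\alpha$-H\"older because $\alpha\le\min\{1,p-1\}$. We have
\[
w^k:=u_{x^k}\in\partial h(x^k),\qquad w^k=u_{y^k}+\nabla\phi(y^k)\in\partial g(y^k),\qquad x^{k+1}=y^k+\lambda d^k .
\]
This proves (i). In case (ii), $\phi(y^k)-\phi(x^{k+1})\gtrsim k^{-2}\asymp|d^k|^2$. Multiplying $g$, $h$ and $\kappa$ by a large constant does not change the points $y^k$, and it makes this difference at least $\rho\lambda^2|d^k|^2$. The first trial step is then always accepted. Started at $x^{k_0}$, Algorithm~\ref{A1} therefore generates the spiral.
\end{proof}

\begin{remark}
For $p=2$, the objective in Theorem~\ref{div}(ii) is a convex quadratic and both components have locally $1/3$-H\"older gradients. On this decomposition BDCA and nmBDCA have a bounded divergent sequence. By Corollary~\ref{cor}, all bounded sequences of DCA and of Algorithm~\ref{A2} converge.
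\end{remark}

\section{Conclusions}\label{sec6}

For subanalytic objectives and strongly convex components, consistency of the subgradients can replace smoothness and tameness of the decomposition in the convergence analysis of bounded DCA sequences. It also makes the limit Clarke stationary. Boosting in the dual variable preserves this conclusion. For the usual boosting, full convergence is guaranteed when $\theta<2\alpha/(1+\alpha)$ and can fail at equality. In particular, the Lipschitz gradient hypothesis in the K\L{} convergence theorems of \cite{AV,FSS} cannot be weakened to any H\"older condition with exponent less than one.

Two questions remain open. Our proof gives no explicit value for the exponent $\delta$ in Theorem~\ref{main}, and a bound in terms of the degree and dimension of a polynomial objective would be useful. The proof also relies on Puiseux expansions, and we do not know whether the theorem holds in every o-minimal structure.

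\end{document}
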